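\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\title{An inexact infeasible interior-point method with\\
$O(\sqrt{m\log(2n/m)}\,L)$ iterations for linear optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study interior-point methods for linear optimization that start from an infeasible point and solve their linear systems inexactly.
For problems with $n$ variables, $m$ equality constraints and input length $L$, Iida and Yamashita bounded the number of iterations of such a method by $O(n^{1.5}L)$.
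We give a deterministic method that needs $O(\sqrt{m\log(2n/m)}\,L)$ iterations under the same assumptions.
It introduces no artificial variables, and an iteration consists of one approximate computation of Lewis weights and two inexact solves with a common matrix.

The new bound is always $O(\sqrt{n}L)$.
It is also smaller, by a factor of order at least $\sqrt{\log n}$, than the bound $O(\sqrt{m}\log n\cdot L)$ that the best known analysis of the Lewis weight barrier gives from a feasible start.
The gain comes from targeting a running average of Lewis weights evaluated at extrapolated points.
\end{abstract}

\section{Introduction}
Since the work of Karmarkar~\cite{karmarkar}, the number of iterations has been a basic measure for comparing interior-point methods (IPMs) for linear optimization problems (LOPs).
Consider a standard-form LOP with $n$ variables, $m$ equality constraints and binary input length $L$.
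From a well-centered feasible point, $O(\sqrt nL)$ iterations suffice~\cite{renegar}.
Infeasible IPMs~\cite{kmm} dispense with such a point and reduce the constraint residuals together with the duality gap.
Their bound was lowered from $O(n^2L)$~\cite{zhang} to $O(nL)$~\cite{mizuno,yangyamashita}.
Yang~\cite{yang} obtained $O(\sqrt nL)$ under the additional hypothesis that the iterates stay bounded away from zero.

Inexact infeasible IPMs also tolerate errors in the linear systems.
The line-search methods in~\cite{mizunojarre,aljeiroudi,mft} need $O(n^2L)$ iterations.
The work closest to ours is that of Iida and Yamashita~\cite{iy}.
They solve a second system in each iteration and search along an ellipse, and their main theorem~\cite[Theorem~4.2]{iy} gives $O(n^{1.5}L)$ iterations.
One can instead pass to the self-dual embedding~\cite{ytm}, on which an inexact feasible IPM takes $O(\sqrt nL)$ iterations~\cite{mfwt}.

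A separate line of research replaces $n$ by $m$ in the bounds for feasible IPMs.
The universal barrier~\cite{nn} gives $O(\sqrt mL)$ iterations, but evaluating it requires volume computations.
Vaidya and Atkinson~\cite{va} obtained $O((mn)^{1/4}L)$ iterations using linear algebra alone.
Lee and Sidford~\cite{ls} built a barrier with parameter $O(m\log^5n)$ from Lewis weights, and van den Brand et al.~\cite{blss} developed a primal-dual counterpart.
Song and Zhang~\cite[Theorem~1.1]{sz} recently reduced the parameter to $O(m\log^2(2mn))$.
This gives $O(\sqrt m\log n\cdot L)$ iterations, each with a computation of Lewis weights.
As far as we know, it is the best bound for small $m$ that does not rely on high-dimensional integration.

Here we construct an inexact infeasible IPM that terminates after
\[
O\bigl(\sqrt{m\log(2n/m)}\,L\bigr)
\]
iterations (Theorem~\ref{thm:main}).
The number $m$ may be replaced by $n-m$.
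This improves the bound of~\cite{iy} by a factor of order at least $n$.
When $m=o(n)$, it is also of smaller order than both feasible-start bounds $\sqrt nL$ and $\sqrt m\log n\cdot L$.
As in~\cite{iy}, an iteration solves two systems with one matrix, and as in the barrier methods of~\cite{ls,sz}, it computes one vector of Lewis weights.
The result concerns the number of iterations. We do not claim a better running time than solvers with specialized data structures such as~\cite{blss}.

The reason for the improvement is as follows.
Lewis weights of order $q\approx\log(n/m)$ can change by a constant factor over a step of local length $1/q$, and this restricts Newton's method.
We show that a quadratic upper bound on the barrier remains valid up to length $1/\sqrt q$.
Averaging and extrapolation then let the method advance at that speed.
Infeasibility is handled by computing the weights for the row space of $A$ enlarged by the dual residual, and by an amortized step size rule.

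Several ingredients come from earlier work.
Lee and Sidford~\cite{ls} proved that the Hessian of their barrier is within a factor $O(q)$ of a weighted normal matrix, and they measured errors in a mixed norm as we do.
Adding a small uniform weight goes back to~\cite{va} and is used to take $q\approx\log(n/m)$ in~\cite{blss}.
Moving weighted targets are studied in~\cite{jrtv}.
Averaging lower models built at extrapolated points is Nesterov's acceleration~\cite{nesterov}; see also~\cite{dfr}.
Acceleration has been combined with IPMs in other ways in~\cite{nn91,iyrestart}.

Section~\ref{sec:prelim} fixes the problem and recalls Lewis weights.
Section~\ref{sec:method} states the algorithm, and Section~\ref{sec:proof} bounds its number of iterations.
Section~\ref{sec:impl} explains how its tolerances can be met, and Section~\ref{sec:concl} lists the remaining questions.

\subsection{Notations}
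The all-ones vector is $e$, and $S$ and $W$ are the diagonal matrices formed from vectors $s$ and $w$.
Products $u\circ v$, quotients $u/v$, powers and logarithms of vectors are taken entrywise.
The symbol $\norm{\cdot}$ stands for the Euclidean norm and its operator norm.
For $w\ge0$ we put
\[
\langle u,v\rangle_w=\sum_iw_iu_iv_i,\qquad
\norm{u}_w=\langle u,u\rangle_w^{1/2},\qquad
\norm{u}_{w,\infty}=\max\{\norm{u}_w,\norm{u}_\infty\}.
\]

\section{Preliminaries}\label{sec:prelim}
Given $A\in\Real^{m\times n}$ with $1\le m\le n$, $b\in\Real^m$ and $c\in\Real^n$, we solve the pair
\begin{equation}\label{eq:lop}
\min\{c^\top x\mid Ax=b,\ x\ge0\},\qquad
\max\{b^\top y\mid A^\top y+s=c,\ s\ge0\}.
\end{equation}
Write $r_b(x)=Ax-b$, $r_c(y,s)=A^\top y+s-c$ and $\mu=x^\top s/n$.
As in~\cite{iy}, a point $(x,y,s)$ is called \emph{$\zeta$-optimal} if
\[
(x,s)\ge0,\qquad \mu\le\zeta,\qquad \norm{(r_b(x),r_c(y,s))}\le\zeta .
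\]
The values at the $k$th iterate are denoted by $r_b^k$, $r_c^k$ and $\mu_k$.
Our assumptions are those of~\cite{iy}, except that only one optimal solution has to be bounded.

\begin{assumption}\label{as:omega}
A number $\omega\ge1$ is given such that $\norm{(x^*,s^*)}_\infty\le\omega$ for some optimal solution $(x^*,y^*,s^*)$ of \eqref{eq:lop}.
\end{assumption}

\begin{assumption}\label{as:rank}
The rows of $A$ are linearly independent.
\end{assumption}

Let $\V\subseteq\Real^n$ be any subspace that contains the rows of $A$ and the vector $\omega e-c$, and set
\[
d=\dim\V,\qquad \delta=d/n,\qquad q=2+\log_2(n/d).
\]
The smallest such subspace has $d\in\{m,m+1\}$.
Let the rows of $\hat A\in\Real^{d\times n}$ be a basis of $\V$, and let $a_1,\dots,a_n\in\Real^d$ be the columns of $\hat A$.
For $s>0$ define
\begin{equation}\label{eq:F}
F(s)=\min_{G\succ0}\Bigl\{-\frac12\ln\det G+\frac1{2q}\sum_{i=1}^n\Bigl(\frac{a_i^\top Ga_i}{s_i^2}\Bigr)^q\Bigr\}.
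\end{equation}
Up to an additive constant, this is the barrier of~\cite{ls} in the form used in~\cite{sz}.
The objective is strictly convex in $G$, and it has compact level sets because the $a_i$ span $\Real^d$.
Let $G(s)$ be its minimizer, and put
\[
\rho_i(s)=a_i^\top G(s)a_i/s_i^2,\qquad \tau_i(s)=\rho_i(s)^q .
\]
The numbers $\tau_i(s)$ are the $\ell_{2q}$ \emph{Lewis weights} of $S^{-1}\hat A^\top$.
The minimizer is characterized by
\begin{equation}\label{eq:stat}
G(s)^{-1}=\sum_i\rho_i(s)^{q-1}a_ia_i^\top/s_i^2 .
\end{equation}
The next lemma collects known facts. We include a proof for completeness.

\begin{lemma}\label{lem:lewis}
For all $s,s'>0$ we have $0\le\rho_i(s)\le1$, $e^\top\tau(s)=d$, and
\begin{equation}\label{eq:minorant}
F(s')\ge F(s)-\tau(s)^\top\ln(s'/s).
\end{equation}
\end{lemma}
\begin{proof}
We omit the argument $s$ and discard the indices with $a_i=0$, for which $\rho_i=\tau_i=0$.
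By \eqref{eq:stat}, the unit vectors $\xi_i=G^{1/2}a_i/(s_i\sqrt{\rho_i})$ satisfy $\sum_i\tau_i\xi_i\xi_i^\top=I$.
Hence $\tau_i\le1$ and $e^\top\tau=d$.

Let $Y=G^{-1/2}G(s')G^{-1/2}$.
Jensen's inequality in an eigenbasis of $Y$ gives
\[
\sum_i\tau_i\ln(\xi_i^\top Y\xi_i)\ge\sum_i\tau_i\,\xi_i^\top(\ln Y)\xi_i=\ln\det Y .
\]
Since $\rho_i(s')/\rho_i=(\xi_i^\top Y\xi_i)(s_i/s_i')^2$, we also have
\[
\rho_i(s')^q\ge\tau_i\bigl(1+q\ln(\xi_i^\top Y\xi_i)-2q\ln(s_i'/s_i)\bigr).
\]
Substituting these two inequalities into the formula for $F(s')$ proves \eqref{eq:minorant}.
\end{proof}

We measure how well a vector $v\ge0$ can stand in for $\tau(s)$ in \eqref{eq:minorant} by the \emph{defect}
\begin{equation}\label{eq:D}
\D(v,s)=\sup_{s'>0}\bigl\{F(s)-F(s')-v^\top\ln(s'/s)\bigr\}\in[0,\infty].
\end{equation}
It is convex in $v$, and $\D(\tau(s),s)=0$ by Lemma~\ref{lem:lewis}.
The definition also gives
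\begin{equation}\label{eq:shift}
\D(v,s')=\D(v,s)+F(s')-F(s)+v^\top\ln(s'/s).
\end{equation}

Finally, for $g=\hat A^\top z\in\V$ we define the local norm $|g|_s=(z^\top G(s)^{-1}z)^{1/2}$.
With $u=g/s$, the Cauchy--Schwarz inequality and \eqref{eq:stat} give
\begin{equation}\label{eq:local}
u_i^2\le\rho_i(s)|g|_s^2\le|g|_s^2,\qquad
\norm{u}_{\tau(s)}^2\le\sum_i\rho_i(s)^{q-1}u_i^2=|g|_s^2 .
\end{equation}

\section{The proposed method}\label{sec:method}
The method uses the parameters
\begin{equation}\label{eq:param}
\eps=10^{-3},\qquad \gamma=\frac1{30\sqrt q},\qquad \eta=\gamma\eps^2,\qquad \bar\theta=\frac{\eta}{\sqrt d}.
\end{equation}
Since $q\ge2$, we have $\gamma\le1/42$.
Exact Lewis weights are not needed.
We call a vector $\tau$ \emph{admissible at $s$} if
\[
\tau\ge0,\qquad e^\top\tau=d,\qquad \D(\tau,s)\le\eta\eps .
\]
The vector $\tau(s)$ is admissible at $s$, and Section~\ref{sec:weights} shows how to obtain an admissible vector from an approximation of it.

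Besides the iterate, we maintain a path parameter $t_k$, a scalar $E_k$, and weights $w^k=v^k+\delta e$.
We start from a vector $v^0$ admissible at $\omega e$ and from
\begin{equation}\label{eq:init}
t_0=\frac{n\omega^2}{2d},\qquad x^0=\frac{t_0}{\omega}w^0,\qquad y^0=0,\qquad s^0=s^{-1}=\omega e,\qquad E_0=\eps^2 ,
\end{equation}
where the superscript $-1$ is an iteration index.
Then $e^\top x^0=n\omega$ and $\mu_0=\omega^2$, exactly as for the initial point $\omega(e,0,e)$ of~\cite{iy}.

Iteration $k$ first extrapolates the dual slack and updates the weights:
\begin{equation}\label{eq:weights}
\hat s^k=2s^k-s^{k-1},\qquad \tau^k\text{ admissible at }\hat s^k,\qquad v^{k+1}=(1-\gamma)v^k+\gamma\tau^k .
\end{equation}
Thus $w^k\ge\delta e$ and $e^\top w^k=2d$ for every $k$.
Next, with the matrix
\[
J^k=\begin{bmatrix}A&0&0\\0&A^\top&I\\S^k&0&\gamma^{-1}t_kW^{k+1}(S^k)^{-1}\end{bmatrix},
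\]
it computes two directions that satisfy
\begin{equation}\label{eq:systems}
J^k\begin{bmatrix}\dot x\\\dot y\\\dot s\end{bmatrix}
=\begin{bmatrix}r_b^k\\r_c^k\\t_kw^{k+1}\circ(e+f_1)\end{bmatrix},\qquad
J^k\begin{bmatrix}\ddot x\\\ddot y\\\ddot s\end{bmatrix}
=\begin{bmatrix}0\\0\\t_kw^{k+1}\circ(e+f_2)-x^k\circ s^k\end{bmatrix}.
\end{equation}
The matrix $J^k$ is the usual primal-dual Newton matrix with $X^k$ replaced by another positive diagonal matrix, so it is nonsingular by Assumption~\ref{as:rank}.
The first direction reduces the residuals and the gap.
The second steers the iterate toward the new weights, and takes the place of the curvature term in~\cite{iy}.
The vectors $f_1$ and $f_2$ are the errors of the linear solver.
As in~\cite{iy}, they are confined to the last block.
They may be arbitrary subject to
\begin{equation}\label{eq:tol}
\norm{f_1}_{w^{k+1},\infty}\le\sqrt d,\qquad \norm{f_2}_{w^{k+1},\infty}\le\eta .
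\end{equation}

For a step size $\theta$ we define
\begin{align}
(\Delta x(\theta),\Delta y(\theta),\Delta s(\theta))&=(\ddot x,\ddot y,\ddot s)-\theta(\dot x,\dot y,\dot s),\label{eq:step}\\
E^k(\theta)&=(1-\gamma)E_k+\frac\eta2-\frac{\Delta x(\theta)^\top\Delta s(\theta)}{\gamma t_k}.\label{eq:E}
\end{align}
We will show that $E^k(\theta)$ bounds the deviation of the new point from the weighted path.
The condition $E^k(\theta)\le\eps^2$ therefore serves as the neighborhood test, and it is a quadratic inequality in $\theta$.
The whole procedure is Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Inexact infeasible IPM with averaged Lewis weights}\label{alg:main}
\begin{algorithmic}[1]
\Require $\zeta>0$, the parameters \eqref{eq:param} and the initial values \eqref{eq:init}.
\Ensure A $\zeta$-optimal point.
\State $k\leftarrow0$
\While{$(x^k,y^k,s^k)$ is not $\zeta$-optimal}
\State Compute $v^{k+1}$ by \eqref{eq:weights} and set $w^{k+1}=v^{k+1}+\delta e$.
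\State Solve the two systems \eqref{eq:systems} within the tolerances \eqref{eq:tol}.
\State $\theta_k\leftarrow\max\{\theta\in[0,\bar\theta]\mid E^k(\theta)\le\eps^2\}$
\State $(x^{k+1},y^{k+1},s^{k+1})\leftarrow(x^k,y^k,s^k)+(\Delta x(\theta_k),\Delta y(\theta_k),\Delta s(\theta_k))$
\State $t_{k+1}\leftarrow(1-\theta_k)t_k$, \ $E_{k+1}\leftarrow E^k(\theta_k)$, \ $k\leftarrow k+1$
\EndWhile
\end{algorithmic}
\end{algorithm}

\section{Theoretical proof}\label{sec:proof}
The analysis has two parts.
We first show that the iterates stay positive and that the gap is proportional to $t_k$.
We then show that the step sizes are of order $\bar\theta$ on average.
Throughout, we write
\[
\nu_k=\prod_{j<k}(1-\theta_j)=\frac{t_k}{t_0},\qquad
P_k=-\frac{(x^{k+1}-x^k)^\top(s^{k+1}-s^k)}{\gamma t_k},
\]
so that
\begin{equation}\label{eq:rec}
E_{k+1}=(1-\gamma)E_k+\eta/2+P_k .
\end{equation}

\begin{lemma}\label{lem:res}
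Every iterate satisfies $(r_b^k,r_c^k)=\nu_k(r_b^0,r_c^0)$ and $s^k-s^{k-1}\in\V$.
\end{lemma}
\begin{proof}
By the first two blocks of \eqref{eq:systems}, step $k$ multiplies both residuals by $1-\theta_k$.
Moreover, $s^{k+1}-s^k=-A^\top\Delta y(\theta_k)-\theta_k\nu_k(\omega e-c)$ lies in $\V$.
\end{proof}

The state of the method is described by the scaled velocity $p^k$ and a remainder $h^k$, which are defined by
\begin{equation}\label{eq:ph}
p^k=\frac{s^k-s^{k-1}}{\gamma s^k},\qquad
\frac{x^k\circ s^k}{t_kw^k}=e-(1-\gamma)p^k+h^k .
\end{equation}

\begin{proposition}\label{prop:inv}
Algorithm~\ref{alg:main} is well defined, and its step sizes are positive.
Every iterate satisfies $(x^k,s^k)>0$ and
\begin{align}
&\frac{\D(v^k,s^k)}{1-\gamma}+\frac12\norm{p^k}_{w^k}^2\le E_k\le\eps^2,\label{eq:inv1}\\
&\norm{h^k}_{w^k}\le15\eta .\label{eq:inv2}
\end{align}
\end{proposition}

We postpone the proof until we have two lemmas on the defect.
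The first shows that weights with a small defect control the local norm, even if they are far from $\tau(s)$ entrywise.

\begin{lemma}\label{lem:norm}
Let $v\ge0$ and $s>0$ satisfy $\D(v,s)\le1/10$, and let $w=v+\delta e$. Then
\[
\norm{g/s}_\infty\le|g|_s\le3\norm{g/s}_w\qquad\text{for all }g\in\V .
\]
\end{lemma}
\begin{proof}
The first inequality is in \eqref{eq:local}.
For the second, let $g=\hat A^\top z$ with $|g|_s=1$, and write $u=g/s$ and $\rho=\rho(s)$.
The matrix $G'=G(s)+zz^\top$ satisfies $\det G'=2\det G(s)$ and $a_i^\top G'a_i/s_i^2=\rho_i+u_i^2$.
Define
\[
s_i'=\begin{cases}s_i(1+u_i^2/\rho_i)^{1/2}&\text{if }\rho_i\ge1/4,\\ s_i&\text{otherwise,}\end{cases}
\]
and use $G'$ as a trial matrix for $F(s')$ in \eqref{eq:F}.
A term of the sum with $\rho_i\ge1/4$ keeps its value $\rho_i^q$.
For the other terms, \eqref{eq:local} gives $\rho_i+u_i^2\le2\rho_i<1/2$, so
\[
(\rho_i+u_i^2)^q-\rho_i^q\le q\,2^{1-q}u_i^2\le q\delta u_i^2 .
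\]
Hence $F(s)-F(s')\ge\frac12\ln2-\frac\delta2\norm{u}^2$.
On the other hand, $\ln(s_i'/s_i)\le2u_i^2$ for all $i$, so \eqref{eq:D} gives $F(s)-F(s')\le\frac1{10}+2\norm{u}_v^2$.
Therefore $2\norm{u}_w^2\ge\frac12\ln2-\frac1{10}>\frac29$.
\end{proof}

The second lemma is the quadratic upper bound mentioned in the introduction.
Its proof shrinks $G(s)$ along the step, which prevents the $q$th powers in \eqref{eq:F} from growing exponentially.

\begin{lemma}\label{lem:smooth}
Let $v\ge0$, $s>0$ and $g\in\V$ with $q|g|_s^2\le1/8$. Then $s+g>0$ and
\[
\D(v,s+g)\le2\D(v,s)+11q|g|_s^2 .
\]
\end{lemma}
\begin{proof}
Write $g=\hat A^\top z$, $u=g/s$, $\rho=\rho(s)$ and $\tau=\tau(s)$.
By \eqref{eq:local} and $q\ge2$, we have $\norm{u}_\infty\le1/4$, so $s\pm g>0$.
We will use the inequality $|\ln(1+\alpha)|\le\sqrt2|\alpha|$ for $|\alpha|\le1/2$.

Since $4q|g|_s^2\le1/2$, the matrix $G'=G(s)-4qzz^\top$ is positive definite, and
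\[
-\tfrac12\ln\det G'+\tfrac12\ln\det G(s)=-\tfrac12\ln(1-4q|g|_s^2)\le3q|g|_s^2 .
\]
Because $\rho_i\le1$, we have $0\le a_i^\top G'a_i/s_i^2=\rho_i-4qu_i^2\le\rho_i\exp(-4qu_i^2)$.
Put $\alpha_i=-2q\ln(1+u_i)$, so that $\alpha_i^2/2\le4q^2u_i^2$. Then
\[
\Bigl(\frac{a_i^\top G'a_i}{(s_i+g_i)^2}\Bigr)^q
\le\tau_i\exp\Bigl(\alpha_i-\frac{\alpha_i^2}2\Bigr)
\le\tau_i\Bigl(1+\alpha_i+\frac{\alpha_i^2}2\Bigr)
\le\tau_i(1+\alpha_i+4q^2u_i^2).
\]
The middle inequality follows from $\alpha-\alpha^2/2\le\ln(1+\alpha)$ for $\alpha\ge0$ and from $\exp(\alpha)\le1+\alpha+\alpha^2/2$ for $\alpha\le0$.
Using $G'$ as a trial matrix in \eqref{eq:F}, and then \eqref{eq:local}, we obtain
\[
F(s+g)-F(s)\le-\tau^\top\ln(e+u)+5q|g|_s^2 .
\]
The same bound holds with $(g,u)$ replaced by $(-g,-u)$.
Adding the two bounds and applying \eqref{eq:shift} gives
\[
\D(v,s+g)+\D(v,s-g)\le2\D(v,s)+10q|g|_s^2+(v-\tau)^\top\ln(e-u^2).
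\]
The last term is at most $2\norm{u}_\tau^2\le q|g|_s^2$, and $\D(v,s-g)\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:inv}]
We use induction on $k$.
The claims hold for $k=0$, because $p^0=h^0=0$ and $\D(v^0,s^0)\le\eta\eps$.
Suppose that they hold at iterate $k$.
We drop the index $k$, mark the index $k+1$ by $+$, and abbreviate $\norm{\cdot}_+=\norm{\cdot}_{w^+}$.
In particular, $\tau$ now denotes $\tau^k$.
Since $w^+=(1-\gamma)w+\gamma(\tau+\delta e)$, every $u\in\Real^n$ satisfies
\begin{equation}\label{eq:wplus}
(1-\gamma)\norm{u}_w^2+\gamma\norm{u}_\tau^2\le\norm{u}_+^2,\qquad \norm{u}_w\le1.02\norm{u}_+ .
\end{equation}

\emph{Step 1: the iteration is well defined.}
We have $\hat s=s\circ(e+\gamma p)$, and \eqref{eq:inv1} gives $\norm{p}_w\le\sqrt2\eps$ and $\D(v,s)\le\eps^2$.
Lemmas~\ref{lem:res} and~\ref{lem:norm} imply
\begin{equation}\label{eq:pinf}
\gamma\norm{p}_\infty\le|\hat s-s|_s\le3\sqrt2\gamma\eps .
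\end{equation}
As $q\gamma^2=1/900$, Lemma~\ref{lem:smooth} shows that $\hat s>0$ and $\D(v,\hat s)\le3\eps^2$.
Thus $\tau$ and the two directions exist.
Since $A\ddot x=0$ and $\ddot s=-A^\top\ddot y$, we have $\ddot x^\top\ddot s=0$ and hence $E^k(0)\le\eps^2-\eta/2$.
By continuity, the step size $\theta=\theta_k$ exists and is positive, and $E_{k+1}\le\eps^2$.

\emph{Step 2: the defect after a trial step.}
Let $u$ be any vector with $s\circ u\in\V$ and $\norm{u}_+\le4\eps$, and let $s'=s\circ(e+\gamma u)$.
Lemma~\ref{lem:norm} and \eqref{eq:wplus} give
\begin{equation}\label{eq:uinf}
\norm{u}_\infty\le13\eps .
\end{equation}
Lemma~\ref{lem:norm} also applies to the pair $(v,\hat s)$. Together with \eqref{eq:pinf}, it yields
\[
|s'-\hat s|_{\hat s}\le3\Bigl\|\frac{\gamma(u-p)}{e+\gamma p}\Bigr\|_w\le3.001\gamma\norm{u-p}_w .
\]
Since $\norm{u-p}_w\le6\eps$, we may apply Lemma~\ref{lem:smooth} to the pair $(\tau,\hat s)$ and obtain
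\begin{equation}\label{eq:Dtau}
\D(\tau,s')\le2\eta\eps+\tfrac19\norm{u-p}_w^2 .
\end{equation}
Subtracting the identities \eqref{eq:shift} for $v$ and $\tau$, in which all terms are finite, gives
\[
\D(v,s')=\D(v,s)+\D(\tau,s')-\D(\tau,s)+(v-\tau)^\top\ln(e+\gamma u).
\]
Here $\D(\tau,s)\ge0$.
Moreover, $\alpha-\alpha^2\le\ln(1+\alpha)\le\alpha$ for $|\alpha|\le1/2$, and $w^+-w=\gamma(\tau-v)$.
Hence the last term is at most $-(w^+-w)^\top u+\gamma^2\norm{u}_\tau^2$.
By convexity, $\D(v^+,s')\le(1-\gamma)\D(v,s')+\gamma\D(\tau,s')$.
Dividing by $1-\gamma$ and inserting \eqref{eq:Dtau}, we arrive at
\begin{equation}\label{eq:trial}
\frac{\D(v^+,s')}{1-\gamma}+(w^+-w)^\top u
\le\D(v,s)+\gamma^2\norm{u}_\tau^2+\frac18\norm{u-p}_w^2+3\eta\eps .
\end{equation}
When $\norm{u}_+=\eps$, the right-hand side is at most
$\bigl(1+\gamma+\frac18(1.02+\sqrt2)^2+3\gamma\eps\bigr)\eps^2\le2\eps^2$.
The defect is nonnegative, so homogeneity gives
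\begin{equation}\label{eq:force}
(w^+-w)^\top u\le2\eps\norm{u}_+\qquad\text{whenever }s\circ u\in\V .
\end{equation}

\emph{Step 3: the size of the actual step.}
From now on let $u=(s^+-s)/(\gamma s)$, so that $s\circ u\in\V$ by Lemma~\ref{lem:res}.
Let $f=f_2-\theta f_1$.
By \eqref{eq:tol} and $\theta\le\bar\theta$, we have $\norm{f}_{w^+,\infty}\le2\eta$ and $\norm{\theta e}_+\le\sqrt2\eta$.
The last block of \eqref{eq:systems} reads
\begin{equation}\label{eq:xplus}
x^+\circ s=t\,w^+\circ\bigl((1-\theta)e-u+f\bigr).
\end{equation}
We subtract the expression for $x\circ s$ in \eqref{eq:ph} and take the inner product with $u/t$. This gives
\begin{equation}\label{eq:pair}
\norm{u}_+^2=P_k+(w^+-w)^\top u+(1-\gamma)\langle p,u\rangle_w+R,
\end{equation}
where $R=\langle f-\theta e,u\rangle_{w^+}-\langle h,u\rangle_w$.
By \eqref{eq:inv2} and \eqref{eq:wplus}, we have $|R|\le19\eta\norm{u}_+$ and $(1-\gamma)\langle p,u\rangle_w\le\sqrt2\eps\norm{u}_+$.
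Also, $P_k\le E_{k+1}\le\eps^2$ by \eqref{eq:rec} and $E_k\ge0$.
With \eqref{eq:force}, we get $\norm{u}_+^2\le\eps^2+3.5\eps\norm{u}_+$, and therefore $\norm{u}_+\le4\eps$.

Consequently, \eqref{eq:uinf} and \eqref{eq:trial} hold for this $u$, with $s'=s^+$.
In particular $s^+>0$, and \eqref{eq:xplus} shows that $x^+>0$.

\emph{Step 4: proof of \eqref{eq:inv1}.}
By \eqref{eq:wplus},
\[
(1-\gamma)\langle p,u\rangle_w\le\frac{1-\gamma}2\bigl(\norm{p}_w^2-\norm{u-p}_w^2\bigr)+\frac12\norm{u}_+^2-\frac\gamma2\norm{u}_\tau^2 .
\]
We use this and \eqref{eq:pair} to eliminate $(w^+-w)^\top u$ from \eqref{eq:trial}.
The terms $\norm{u-p}_w^2$ and $\norm{u}_\tau^2$ then have negative coefficients and can be dropped.
Since $|R|\le76\eta\eps$, the result is
\[
\frac{\D(v^+,s^+)}{1-\gamma}+\frac12\norm{u}_+^2\le\D(v,s)+\frac{1-\gamma}2\norm{p}_w^2+P_k+79\eta\eps .
\]
The first two terms on the right sum to at most $(1-\gamma)E_k$.
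Furthermore $p^+=u/(e+\gamma u)$, so \eqref{eq:uinf} gives
\[
\tfrac12\norm{p^+}_+^2\le\tfrac12(1+27\gamma\eps)\norm{u}_+^2\le\tfrac12\norm{u}_+^2+216\eta\eps .
\]
As $295\eps\le1/2$, the recursion \eqref{eq:rec} yields \eqref{eq:inv1} at iterate $k+1$.

\emph{Step 5: proof of \eqref{eq:inv2}.}
Put $\tilde f=(f-\theta u)/(1-\theta)$.
By \eqref{eq:xplus}, $x^+\circ s^+/(t^+w^+)=(e-u+\tilde f)\circ(e+\gamma u)$.
Comparing with \eqref{eq:ph}, we find
\[
h_i^+=-\gamma u_i^2\Bigl(1+\frac{1-\gamma}{1+\gamma u_i}\Bigr)+(1+\gamma u_i)\tilde f_i .
\]
By \eqref{eq:uinf}, it follows that $|h_i^+|\le2.01\gamma(p_i^+)^2+1.001|\tilde f_i|$.
Step~4 and Lemma~\ref{lem:norm} give $\norm{p^+}_+\le\sqrt2\eps$ and $\norm{p^+}_\infty\le3\sqrt2\eps$.
We also have $\norm{\tilde f}_+\le2.01\eta$.
Therefore $\norm{h^+}_+\le12.06\eta+2.02\eta\le15\eta$.
\end{proof}

Since $e^\top w^k=2d$, Proposition~\ref{prop:inv} and \eqref{eq:ph} bound the gap by
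\begin{equation}\label{eq:gap}
(x^k)^\top s^k\le t_k\bigl(2d+\sqrt{2d}\,(\sqrt2\eps+15\eta)\bigr)\le3dt_k,
\qquad\text{so that}\qquad \mu_k\le\tfrac32\nu_k\mu_0 .
\end{equation}

It remains to show that $\nu_k$ decreases quickly.
We do not bound each step size from below.
Instead, we observe that a short step forces $P_k$ to be positive, and that the ratios $P_k/\theta_k$ have bounded partial sums.
The estimate of $\Phi_K$ below is the standard one for infeasible IPMs~\cite[Lemma~6.3]{wright}.

\begin{lemma}\label{lem:sum}
After any number $K$ of iterations, $\displaystyle\sum_{k<K}\frac{P_k}{\theta_k}\le\frac{9d}{\gamma}$.
\end{lemma}
\begin{proof}
Let $\bar x=x^0-x^*$, $\bar s=s^0-s^*$ and $\Phi_k=\bar x^\top s^k+\bar s^\top x^k$.
By Lemma~\ref{lem:res}, the vector $x^{k+1}-x^k+\theta_k\nu_k\bar x$ lies in the kernel of $A$, and $s^{k+1}-s^k+\theta_k\nu_k\bar s$ lies in the range of $A^\top$.
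Their inner product vanishes, and dividing it by $\theta_k\nu_k$ gives
\begin{equation}\label{eq:tele}
\gamma t_0\frac{P_k}{\theta_k}=\Phi_{k+1}-\Phi_k+(\nu_k-\nu_{k+1})\,\bar x^\top\bar s .
\end{equation}

By \eqref{eq:init}, $(x^0)^\top s^0=n\omega^2=2dt_0$.
By Assumption~\ref{as:omega}, the number $\Gamma=(x^0)^\top s^*+(s^0)^\top x^*$ lies in $[0,4dt_0]$.
Since $(x^*)^\top s^*=0$, we get
\[
\bar x^\top\bar s=2dt_0-\Gamma\le2dt_0,\qquad \Phi_0=4dt_0-\Gamma\ge0 .
\]
The vectors $x^K-\nu_Kx^0-(1-\nu_K)x^*$ and $s^K-\nu_Ks^0-(1-\nu_K)s^*$ are orthogonal for the same reason as above.
Expanding their inner product, and using $(x^*)^\top s^K+(s^*)^\top x^K\ge0$ and \eqref{eq:gap}, we obtain
\[
\Phi_K\le(x^0)^\top s^K+(s^0)^\top x^K
\le\frac{(x^K)^\top s^K}{\nu_K}+2\nu_Kdt_0+(1-\nu_K)\Gamma\le7dt_0 .
\]
Summing \eqref{eq:tele} over $k<K$ completes the proof.
\end{proof}

We can now state the main result.

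\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{as:omega} and~\ref{as:rank} hold.
Let $M_0=\max\{\mu_0,\norm{(r_b^0,r_c^0)}\}$ and $0<\zeta\le M_0/2$.
For any admissible weights and any errors within \eqref{eq:tol}, Algorithm~\ref{alg:main} reaches a $\zeta$-optimal point after $O(\sqrt{dq}\,\log(M_0/\zeta))$ iterations.
With the smallest subspace $\V$, the number of iterations is
\[
O\left(\sqrt{m\log\frac{2n}{m}}\;\log\frac{\max\{\mu_0,\norm{(r_b^0,r_c^0)}\}}{\zeta}\right).
\]
The implied constants are absolute.
\end{theorem}
\begin{proof}
Suppose that $K$ iterations have been performed.
If $\theta_k<\bar\theta$, then $E_{k+1}=\eps^2$ by the maximality of $\theta_k$, and \eqref{eq:rec} gives $P_k\ge\gamma\eps^2-\eta/2=\eta/2$.
Hence every step, short or not, satisfies
\[
\frac{P_k}{\theta_k}\ge\frac{P_k}{\bar\theta}+\frac\eta2\Bigl(\frac1{\theta_k}-\frac1{\bar\theta}\Bigr).
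\]
Summing \eqref{eq:rec} and using $E_k\ge0$, we also have $\sum_{k<K}P_k\ge-\eps^2-K\eta/2$.
Lemma~\ref{lem:sum} now implies
\[
\frac\eta2\sum_{k<K}\frac1{\theta_k}\le\frac{9d}\gamma+\frac{\eps^2+K\eta}{\bar\theta}.
\]
Multiplying by $2\bar\theta/\eta=2/\sqrt d$ gives $\sum_{k<K}\bar\theta/\theta_k\le2K+20\sqrt d/\gamma$.
Since $\bar\theta/\theta_k+4\theta_k/\bar\theta\ge4$, it follows that
\[
K\le\frac{10\sqrt d}\gamma+\frac2{\bar\theta}\sum_{k<K}\theta_k
\le30\sqrt{dq}\Bigl(10+\frac2{\eps^2}\ln\frac1{\nu_K}\Bigr).
\]
If the $K$th iterate is not $\zeta$-optimal, then $\frac32\nu_KM_0>\zeta$ by Lemma~\ref{lem:res} and \eqref{eq:gap}.
This proves the first bound.
For the smallest $\V$ we have $dq\le(m+1)(2+\log_2(n/m))$, which proves the second.
\end{proof}

For integral data one takes $\omega=2^{O(L)}$ and $\zeta=2^{-O(L)}$ as usual~\cite{wright}.
Then $M_0=2^{O(L)}$ because $e^\top x^0=n\omega$, and the bound becomes $O(\sqrt{m\log(2n/m)}\,L)$.
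Since $dq\le2n$, it is always $O(\sqrt nL)$.

The choice $\V=\Real^n$ allows a comparison with~\cite{iy} at equal cost per iteration.
In this case $\tau(s)=e$ by Lemma~\ref{lem:lewis}, so no weights have to be computed, and the initial point is $\omega(e,0,e)$.
Theorem~\ref{thm:main} then gives the bound of~\cite[Theorem~4.2]{iy} with $n^{1.5}$ replaced by $n^{0.5}$.

When $n/2<m<n$, it is better to exchange the roles of $x$ and $s$.
Let the rows of $N$ be an orthonormal basis of the kernel of $A$, and let $A\tilde x=b$.
The LOP $\min\{\tilde x^\top s\mid Ns=Nc,\ s\ge0\}$ has $n-m$ equality constraints, its dual constraint is $N^\top y'+x=\tilde x$, and it has the same optimal pairs $(x,s)$ as \eqref{eq:lop}.
Its residuals control the original ones, because $\min_y\norm{r_c(y,s)}=\norm{Ns-Nc}$ and $r_b(x)=A(N^\top y'+x-\tilde x)$.
Solving it to accuracy $\zeta/\max\{1,\norm{A}\}$ therefore solves \eqref{eq:lop}, with $n-m$ in place of $m$ in the bound.

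\section{Implementation details}\label{sec:impl}
This section verifies that the accuracy requirements of Algorithm~\ref{alg:main} can be met by known procedures.
The constants in \eqref{eq:param} were chosen to keep the proof simple, and we have not run numerical experiments.

\subsection{Solving the linear systems}
We use the basis correction of Monteiro and O'Neal~\cite{mo}, which also underlies the modified normal equations in~\cite{mft,iy}.
Let $\Theta=\gamma^{-1}t_kW^{k+1}(S^k)^{-2}$, and let $(g_1,g_2,g_3)$ be the error-free right-hand side of system $j\in\{1,2\}$ in \eqref{eq:systems}.
Elimination gives normal equations with the matrix $A\Theta A^\top$.
From an approximate solution $y'$, set
\[
s'=g_2-A^\top y',\qquad x'=g_3/s^k-\Theta s'-\lambda ,
\]
where $\lambda$ is supported on a basis $B$ of $A$ and is determined by $Ax'=g_1$.
Then the first two blocks hold exactly.
The residual of the modified normal equations is $\hat r_j=\Theta_B^{-1/2}\lambda_B$.
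The error $f_j$ vanishes outside $B$, and on $B$ it equals $-\hat r_j/(\gamma t_kw_B^{k+1})^{1/2}$.
Hence $\norm{f_j}_{w^{k+1},\infty}\le\norm{\hat r_j}/\sqrt{\gamma\delta t_k}$.
Since $\mu_k\le3\delta t_k$ by \eqref{eq:gap}, the tolerances \eqref{eq:tol} hold as soon as
\[
\norm{\hat r_1}\le\sqrt{\gamma d\mu_k/3},\qquad \norm{\hat r_2}\le\eta\sqrt{\gamma\mu_k/3}.
\]
Both right-hand sides are of order at least $q^{-3/4}\sqrt{\mu_k}$.
The corresponding requirement in~\cite{iy} is of the smaller order $\sqrt{\mu_k/n}$.

\subsection{Computing the weights}\label{sec:weights}
Indices with $a_i=0$ receive weight zero and are ignored here.
One computation of leverage scores turns an entrywise approximation of the Lewis weights into an admissible vector.

\begin{lemma}\label{lem:approx}
Let $\norm{\ln(\tilde\tau/\tau(s))}_\infty\le\sigma:=\eta\eps/(3d)$ and $\beta=1-1/q$. Define
\[
\tilde G=\Bigl(\sum_i\tilde\tau_i^\beta a_ia_i^\top/s_i^2\Bigr)^{-1},\qquad
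\tau_i'=\tilde\tau_i^\beta\,a_i^\top\tilde Ga_i/s_i^2 .
\]
Then $\tau'$ is admissible at $s$.
\end{lemma}
\begin{proof}
By \eqref{eq:stat}, $\exp(-\sigma)G(s)\preceq\tilde G\preceq\exp(\sigma)G(s)$, so $\norm{\ln(\tau'/\tau(s))}_\infty\le2\sigma$.
Let $\tilde s=s\circ(\tau'/\tilde\tau)^{\beta/2}$, so that $\norm{\ln(\tilde s/s)}_\infty\le3\sigma/2$.
We have $a_i^\top\tilde Ga_i/\tilde s_i^2=(\tau_i')^{1/q}$ and $\tilde G^{-1}=\sum_i(\tau_i')^\beta a_ia_i^\top/\tilde s_i^2$.
Thus $\tilde G$ satisfies \eqref{eq:stat} at $\tilde s$, which means that $\tau'=\tau(\tilde s)$.
In particular, $e^\top\tau'=d$ and $\D(\tau',\tilde s)=0$.
Finally, \eqref{eq:shift} and \eqref{eq:minorant} give
\[
\D(\tau',s)\le(\tau(s)-\tau')^\top\ln(\tilde s/s)\le3d\sigma=\eta\eps .\qedhere
\]
\end{proof}

Fazel et al.~\cite{flps} compute the $\ell_{2q}$ Lewis weights of a matrix with $n$ rows to entrywise relative accuracy $\sigma$ with $O(q^3\log(nq/\sigma))$ leverage score computations.
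Padmanabhan~\cite{padmanabhan} reduced this number to $O(q\log(nq/\sigma))$.
An admissible vector therefore costs $O(q\log(2n))$ leverage score computations, each of which takes $O(nd^2)$ arithmetic operations.
Evaluating the barriers of~\cite{ls,sz} at a point requires Lewis weights of the same kind.

\section{Conclusion}\label{sec:concl}
We have reduced the iteration bound for inexact infeasible IPMs from $O(n^{1.5}L)$ to $O(\sqrt{m\log(2n/m)}\,L)$, without further assumptions on the problem and with solver tolerances of larger order.
The bound is also below the one that the best known parameter of the Lewis weight barrier gives for exact feasible methods.

A factor $\sqrt{\log(2n/m)}$ still separates it from the bound of the universal barrier, and we do not know whether iterations of the present kind can remove this factor.
It would also be useful to replace the weight computation by a single update of leverage scores per iteration, and to test the method with less conservative parameters.

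\end{document}
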